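# The Price of Separating Sensing from Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief-dependent rewards allow a designer to plan the gathering of information without saying what the information is for. We determine the price of this separation when the hidden state moves. The price is the factor by which sensor readings must be multiplied for a single sensing policy to match, within $\epsilon$, the best task-specific policy on every task. For the surveillance of an $N$-state Markov chain, we show that solving a $\rho$POMDP with the entropy reward achieves the factor $\ln N/(2\epsilon^2)$, whatever the horizon, dynamics and sensors, and that this order is optimal. Up to logarithms, the price is (1) $\min(D,N)$ when payoffs depend on the last $D$ steps and $\epsilon$ is fixed, and (2) $N$ for arbitrary control problems. The last result rests on a simulation theorem: any family of sensors admits one routine, with $O(N\log^2)$ expected readings, from whose output every sensor in the family can be simulated. The accuracy enters only through the logarithm.

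## 1 Introduction

In a Partially Observable Markov Decision Process (POMDP), one policy decides both what to look at and what to do. Many systems are built differently: a sensing module gathers information, and other people use it for purposes that the module does not know. Araya-López *et al.* [1] introduced $\rho$POMDPs for this situation. The module is rewarded by a convex function $\rho$ of its belief, such as the negative entropy or the distance from the simplex center (DSC), and standard solvers can be adapted to optimize it.

Take their example of surveillance. A camera network watches a building indefinitely. One user wants to count visitors, another to follow a parcel, and each would schedule the cameras differently. The theory in [1] explains how to maximize $\rho$, but not whether doing so serves these users, nor which $\rho$ to choose. There is reason for doubt, since one missed event can spoil a user's estimate forever, and the chance of missing one grows with the horizon.

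We answer the question by giving the module more readings than its competitors. A competitor knows the task, plans optimally, and takes $k$ adaptive readings per step. With $N$ states, outcome set $\mathcal Z$ and horizon $H$, the required factor is as follows.

| Tasks | Sufficient factor | Necessary in the worst case |
|---|---|---|
| Payoff depends on the current step | $\ln N/(2\epsilon^2)$ | $\Omega(\ln N/\epsilon^2)$ for $N\ge \mathrm{poly}(1/\epsilon)$ |
| Payoff depends on the last $D$ steps | $O(D\ln N/\epsilon^3)$ | $\Omega(\min(D,N))$ |
| Any payoff, and decisions move the state | $O(N\ln^2(N\lvert\mathcal Z\rvert kH/\epsilon))$ | $\Omega(N)$ |

The first two upper bounds are achieved by the entropy $\rho$POMDP and do not involve the horizon. None of the three involves the number of sensors, their noise level, or a mixing time.

Section 2 defines the problem. Section 3 treats surveillance, and shows that the guarantee fails if planning is replaced by greedy selection, or the entropy by the DSC. Section 4 proves the simulation theorem and applies it to control. The longer proofs are in the Appendix.

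## 2 Sensing Problems

### 2.1 Scene Description

A *scene* is a tuple $\langle\mathcal S,\mathcal A,\mathcal Z,T,P,b_0\rangle$, with finite sets of states, sensors and outcomes, and $N=|\mathcal S|\ge2$. The states $s_1,s_2,\dots$ form a Markov chain with initial law $b_0$ and transition function $T$. A *reading* of sensor $a$ in state $s$ returns a fresh sample from a distribution $P_a^s$ on $\mathcal Z$, and does not affect the state. For a belief $b$, we write $P_a^b=\sum_s b(s)P_a^s$.

At step $t$, a *sensing policy* takes $n_t$ readings, one after another. Each choice may be randomized and may depend on all earlier readings. The belief $b_t$ is the law of $s_t$ given the readings up to and including step $t$.

Steps have weights $w_t\ge0$ summing to 1, for instance $1/H$ for a finite horizon or $(1-\gamma)\gamma^{t-1}$ for discounting. The *rate* of a policy $\sigma$ is $\sum_t w_tE[n_t]$. Its value for a belief reward $\varphi$ is
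$$J_\varphi(\sigma)=\sum_t w_t\,E[\varphi(b_t)].$$
A *$K$-policy* is one with $n_t\le K$ at every step.

### 2.2 Tasks and Universal Policies

In a *decision problem*, a user chooses $d_t$ from a finite set after the readings of step $t$, and earns $r(s_t,d_t)\in[0,1]$. The best achievable payoff is $J_\varphi$ with $\varphi(b)=\max_d\sum_s b(s)r(s,d)$. This $\varphi$ is convex and $\frac12$-Lipschitz in the 1-norm.

In a task with *memory $D$*, the payoff of step $t$ is any $[0,1]$-valued function of the last $D$ states and decisions. In a *control task*, decisions also influence the transitions. We use uniform weights over a horizon $H$ for these two kinds of task.

A policy $\sigma$ is *$\epsilon$-universal against $k$ readings* for a class of tasks if, on each task, a user who receives the readings of $\sigma$ can come within $\epsilon$ of a user who chooses $k$ readings per step for herself. The user cannot send requests to $\sigma$. The *price of separation* is the smallest rate of such a policy, divided by $k$.

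Logarithms are natural unless stated otherwise, and $\mathrm{TV}$ is half the 1-norm distance. Standard facts on mutual information can be found in [2].

## 3 $\rho$POMDPs for Surveillance

### 3.1 Universality of the Entropy Reward

Let $\rho_{ent}(b)=\ln N+\sum_s b(s)\ln b(s)$, and let $V^K\in[0,\ln N]$ be the best value of a $K$-policy for this reward. Computing $V^K$ is a finite $\rho$POMDP, whose actions are decision trees of $K$ readings. For a $K$-policy $\sigma$, define
$$\mathrm{gap}(\sigma)=V^{K+k}-J_{\rho_{ent}}(\sigma).$$

Run $\sigma$ and a $k$-policy $\pi$ on the same state sequence, each seeing only its own readings. Let $F_t$ and $G_t$ be their respective histories, and let $I_t=I(s_t;G_t\mid F_t)$.

**Lemma 3.1.** *For every $k$-policy $\pi$, $\sum_t w_tI_t\le\mathrm{gap}(\sigma)$.*

*Proof.* Together, $\sigma$ and $\pi$ form a $(K+k)$-policy. Its expected entropy reward at step $t$ exceeds that of $\sigma$ by exactly $I_t$. ∎

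Here $G_t$ is the competitor's entire past. The lemma therefore covers information accumulated over arbitrarily long periods.

**Theorem 3.2.** *In every scene and for all weights, there is $K\le k\ln N/(2\epsilon^2)$ such that every entropy-optimal $K$-policy $\sigma$ has $\mathrm{gap}(\sigma)<2\epsilon^2$. Any such policy is $\epsilon$-universal against $k$ readings for decision problems.*

*More generally, let $\varphi$ be convex with $|\varphi(b)-\varphi(b')|\le C_\alpha\|b-b'\|_1^\alpha$, where $\alpha\in(0,1]$. Then every $K$-policy $\sigma$ and $k$-policy $\pi$ satisfy*
$$J_\varphi(\pi)-J_\varphi(\sigma)\le C_\alpha\,(2\,\mathrm{gap}(\sigma))^{\alpha/2}.$$

*Proof.* Let $m=\lfloor\ln N/(2\epsilon^2)\rfloor$. The increments $V^{(i+1)k}-V^{ik}$, for $0\le i\le m$, sum to at most $\ln N$. One of them is thus below $2\epsilon^2$, and we take $K=ik$.

Let $b_t$ be the belief given $F_t$, and $\beta_t$ the belief given $(F_t,G_t)$. The belief of $\pi$ is $E[\beta_t\mid G_t]$, so
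$$\begin{aligned}
J_\varphi(\pi)-J_\varphi(\sigma)&\le\textstyle\sum_t w_tE[\varphi(\beta_t)-\varphi(b_t)]&&\text{(By convexity)}\\
&\le C_\alpha\textstyle\big(\sum_t w_tE\|\beta_t-b_t\|_1^2\big)^{\alpha/2}&&\text{(By the Hölder condition and Jensen)}\\
&\le C_\alpha\textstyle\big(2\sum_t w_tI_t\big)^{\alpha/2}&&\text{(By Pinsker's inequality)}\\
&\le C_\alpha(2\,\mathrm{gap}(\sigma))^{\alpha/2}.&&\text{(By Lemma 3.1)}
\end{aligned}$$
Decision problems have $\alpha=1$ and $C_1=\frac12$. ∎

The choice of $K$ is an entropy increment argument, as in [3, 4], applied here to whole policies. If $\sigma$ is only $\eta$-optimal, for example because $\rho_{ent}$ was replaced by tangent hyperplanes as in [1], its gap grows by at most $\eta$. If tasks concern only one state variable with $n$ values, the same proof applies to the entropy of that variable and gives $\ln n$ in place of $\ln N$.

The theorem also covers never-ending surveillance. In a finite POMDP, the $H$-step average values converge, and for each $\eta>0$ one policy is $\eta$-optimal for all large $H$ [5]. This extends to piecewise linear convex rewards, by making the hyperplane part of the action, and then to $\rho_{ent}$ by uniform approximation. Choosing $K$ from the limit values, and $\eta$ small enough, gives a single policy that is $\epsilon$-universal for all large horizons.

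### 3.2 Tasks with Memory

When payoffs link several steps, good beliefs are not enough, because successive decisions must be consistent. The user achieves this by generating an imaginary history for the competitor and following it for a while.

**Theorem 3.3.** *For every integer $m\ge1$, a $K$-policy $\sigma$ is $\big(D/m+\sqrt{m\,\mathrm{gap}(\sigma)/2}\big)$-universal against $k$ readings for tasks with memory $D$. Hence, for $\epsilon\le1$, the entropy-optimal $K$-policies are $\epsilon$-universal for some $K=O(kD\ln N/\epsilon^3)$. [Proof in Appendix A]*

### 3.3 Optimality

No other reward, and no other way of building the sensing module, improves the order of Theorem 3.2.

**Theorem 3.4.** *Let $\epsilon\le1/64$, let $n\ge\epsilon^{-4}$ be an integer, and let $M=\lfloor\ln n/(2048\epsilon^2)\rfloor$. There is a scene with at most $n^2$ states in which, over horizon $M$, no policy of rate at most $M/32$ is $\epsilon$-universal against one reading for decision problems. [Proof in Appendix B]*

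Two examples show that both ingredients of Theorem 3.2 matter.

*Planning is needed.* An object appears independently at each step in one of $M$ cells, with cell 1 half as likely as each of the others. Sensor $i$ tells whether it is in cell $i$. A bit, initially known, flips after each visit to cell 1, so $N=2M$. Reading sensor 1 tracks the bit forever.

Now take $K\le M-2$ readings per step, each maximizing the immediate entropy reduction. Until the object is found, this rule always prefers a cell other than 1. Every step without a detection then flips the bit with a fixed conditional probability in $(0,\frac13]$, and the belief about the bit tends to uniform. Greedy selection thus needs $\Omega(N)$ readings.

*The choice of $\rho$ matters.* Let the state be drawn uniformly at each step, with $N\ge4$ even. One sensor tells which half of $\mathcal S$ contains it. Another reveals the state with probability $2/\sqrt N$, and is otherwise silent. For the DSC in an $m$-norm with $m\ge2$, knowing the half is worth at most $1/\sqrt N$, and knowing the state is worth more than $\frac12$.

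While the state is unknown, a DSC-optimal $K$-policy therefore uses only the second sensor. It learns the half with probability at most $2K/\sqrt N$, so it needs $\Omega(\sqrt N)$ readings to compete with one.

## 4 Generalizing to Control

In a control task, a mistake can have permanent consequences, and the user may need all $kH$ of the competitor's readings to be reproduced faithfully. This calls for an error of order $1/(kH)$ per reading. We show that such accuracy has only a polylogarithmic cost.

### 4.1 Simulating Every Sensor at Once

Throughout this subsection, the state $s$ is fixed and unknown. A *routine* is an adaptive, randomized procedure for taking readings. We want one routine after which a reading of any sensor $a$, named only afterwards, can be simulated.

Identifying $s$ is not an option, since the sensors may be arbitrarily weak. Instead, we build a random probability vector whose expectation is almost exactly $P_a^s$, and sample from it. This principle comes from Bernoulli factories [6, 7]. The difficulty is to make the estimate both unbiased and nonnegative, for every sensor, from the same data.

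There are three steps. Lemma 4.1 gives bounded unbiased estimators for most outcomes of every sensor. Lemma 4.2 makes them accurate in relative terms, outside a set of probability $\theta$, at a cost of about $N/\theta$. Theorem 4.3 then runs the procedure for each scale $\theta$ with probability proportional to $\theta$.

**Lemma 4.1.** *Let $b$ be a belief and $R>0$. There are a distribution $\mu$ on $\mathcal A$, a set of "regular" pairs $(a,o)$, all with $P_a^b(o)>0$, and a function $g_{a,o}:\mathcal A\times\mathcal Z\to[-R,R]$ for each regular pair, with the following properties. Let $X$ consist of a sensor drawn from $\mu$ and its outcome.*

1. *For every $a$, the outcomes $o$ with $(a,o)$ not regular have $P_a^b$-probability at most $2N/R$.*
2. *In every state $s$, $E[g_{a,o}(X)]=P_a^s(o)/P_a^b(o)$.*
3. *If the state is drawn from $b$, then $E[g_{a,o}(X)^2]\le R$.*

*[Proof in Appendix C]*

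The distribution $\mu$ is a Kiefer–Wolfowitz design [8] with the square replaced by Huber's loss, as in robust estimation of scatter [9]. This replacement makes the estimators bounded.

**Lemma 4.2.** *For $\theta,\beta\in(0,\frac12)$, there is a routine, called a $\theta$-probe, that takes $O(\theta^{-1}N\ln(N|\mathcal Z|/\beta))$ readings and has a transcript in two parts $(Y,Y')$. For each sensor $a$, one can compute from $Y$ a set $W\subseteq\mathcal Z$ and a positive vector $\tilde p$ on $W$, and from $(Y,Y')$ a vector $\hat p$ on $W$. In every state $s$, with $p=P_a^s$:*

1. *$E[\hat p(o)\mid Y]=p(o)$ for all $o\in W$, and always $\|\hat p\|_1\le768N/\theta$;*
2. *with probability at least $1-\beta$, we have $p(W)\ge1-\theta$, and both $\tilde p(o)$ and $\hat p(o)$ lie in $[\frac78p(o),\frac98p(o)]$ for all $o\in W$.*

*[Proof in Appendix D]*

**Theorem 4.3.** *For every finite family of sensors on $N$ states and every $\delta\in(0,\frac12]$, there is a routine whose expected number of readings, in each state, is*
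$$O\big(N\ln(1/\delta)\,\ln(N|\mathcal Z|/\delta)\big),$$
*and which has the following property. For each sensor $a$, some randomized function of the transcript has a law within total variation $\delta$ of $P_a^s$, simultaneously for all states $s$. [Proof in Appendix E]*

In the language of Blackwell and Le Cam [10, 11], this one experiment has deficiency at most $\delta$ with respect to every sensor.

### 4.2 A Separation Theorem

Let the transitions $T(s,d,s')$ now depend on the decisions. Readings still leave the state unchanged.

**Theorem 4.4.** *Given the sensors, $k$, $H$ and $\epsilon\le\frac12$, there is a sensing policy $\sigma$ of rate $O\big(kN\ln^2(N|\mathcal Z|kH/\epsilon)\big)$ with the following property. Take any transition function, any initial law, and any policy $\pi$ that chooses both the decisions and $k$ readings per step. A user receiving the readings of $\sigma$ can reproduce the joint law of all $H$ states and decisions under $\pi$, within total variation $\epsilon$.*

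*Proof.* At each step, $\sigma$ runs $k$ independent copies of the routine of Theorem 4.3, with $\delta=\epsilon/(kH)$. The user runs $\pi$, and answers its $i$-th request of the step from the $i$-th copy. Given the current state, that copy is independent of the past and of the requested sensor. The answer can therefore be coupled with a true reading so that they differ with probability at most $\delta$. There are at most $kH$ requests. ∎

In particular, $\sigma$ is $\epsilon$-universal for every $[0,1]$-valued payoff on trajectories, although it knows neither the payoff nor the dynamics.

### 4.3 Lower Bounds

**Theorem 4.5.** *Let $M\ge4$. In each of the following settings, there is an instance in which no policy of rate at most $M/50$ is $\frac12$-universal against one reading:*

1. *tasks with memory $D\ge4M$, with $M$ states and horizon $H\ge8D$;*
2. *control tasks with stationary rewards $r(s,d)$, with $2M$ states and horizon $H\ge4M$.*

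*[Proof in Appendix F]*

Together with Theorems 3.3 and 4.4, this gives the prices $\min(D,N)$ and $N$, up to logarithms. The dependence on $\delta$ in Theorem 4.3 cannot be removed either.

**Proposition 4.6.** *For every $L\ge1$, there is a family of sensors on two states for which any routine as in Theorem 4.3, with $\delta\le8^{-L-1}$, takes at least $L/12$ expected readings in some state. [Proof in Appendix G]*

## 5 Conclusions

We have determined the price of gathering information without knowing its use, up to a constant for surveillance and up to logarithms otherwise. It depends mainly on how long a decision has consequences. When they are brief, the entropy $\rho$POMDP serves all users at a price logarithmic in the number of states, however long the system runs. When they can be permanent, the price is nearly linear in the number of states, but only polylogarithmic in the horizon.

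Kreucher *et al.* [12] argued that information gain is a near-universal proxy for task-specific risks, and Aoki *et al.* [13] disputed that argument. Theorem 3.2 gives a form in which the claim holds, and Theorem 3.4 shows that the extra readings are unavoidable. Satsangi *et al.* [14, 15] relate a given convex reward to corresponding prediction rewards. The greedy guarantees of [16, 17] take as their benchmark the most informative selection, in open loop or within one step.

For a state that does not move, [18, 19, 20] compete with adaptive policies on information or identification, with factors that depend on the noise. Liang *et al.* [21] give conditions under which myopic acquisition of Gaussian signals is optimal for all payoffs. The aim of serving all losses at once also appears in omniprediction [22], where the data are given rather than chosen. We know of no earlier result that determines the price of separation for a moving state against adaptive, task-specific competitors.

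Our bounds count readings, and we make no claim that the $\rho$POMDPs of Section 3 can be solved in polynomial time. The exact logarithmic factors in Theorem 4.3 and the best power of $\epsilon$ in Theorem 3.3 remain open.

## Appendix

### A Proof of Theorem 3.3

Fix a task and a competitor $\pi$, whose decision at step $t$ may be taken to be a function of $G_t$. Let $\mathbb P$ be the law of the joint run of Section 3.1.

Cut time into blocks of $m$ steps, the last possibly shorter. At the first step $u$ of a block, the user of $\sigma$ draws an imaginary $G_u$ from $\mathbb P(G_u\mid F_u)$. At each later step of the block, she extends it by drawing from $\mathbb P(G_t\mid G_{t-1},F_t)$, or arbitrarily if this is undefined. She takes the decisions that $\pi$ would take. Call the resulting law $\mathbb Q$.

Compare the two laws of $(s_t,F_t,G_t)$ over the block. The pair $(s_u,F_u)$ has the same law under both. Each later pair $(s_t,F_t)$ is generated from $(s_{t-1},F_{t-1})$ by the same kernel. Under $\mathbb P$, the extension $G_t$ is generated from $(s_t,G_{t-1})$ alone. The chain rule gives
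$$\mathrm{KL}(\mathbb P\|\mathbb Q)=I(s_u;G_u\mid F_u)+\sum_{t\in\text{block},\,t>u}I(s_t;G_t\mid G_{t-1},F_t)\le\sum_{t\in\text{block}}I_t,$$
where the inequality holds because $G_{t-1}$ is part of $G_t$.

At most $DH/m$ steps have a payoff window that crosses a block boundary. By Pinsker's inequality, any other step loses at most $(\frac12\sum_{t\in\text{block}}I_t)^{1/2}$. By Jensen's inequality and Lemma 3.1, these losses average to at most $\sqrt{m\,\mathrm{gap}(\sigma)/2}$.

For the last claim, take $m=\lceil2D/\epsilon\rceil$. Theorem 3.2 gives $\mathrm{gap}(\sigma)\le\epsilon^2/(2m)$ for some $K\le2mk\ln N/\epsilon^2$. ∎

### B Proof of Theorem 3.4

We use the following fact here and in Appendix F. Suppose that an object lies in one of $M$ cells, uniformly and independently of the past, and that each reading inspects one cell. Then
$$\Pr(\text{the object is found, or }n_t>M/2)\le4E[n_t]/M.\tag{1}$$
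Indeed, each of the first $\lfloor M/2\rfloor$ readings has conditional probability at most $2/M$ of being the first success, and Markov's inequality bounds $\Pr(n_t>M/2)$.

*The scene.* Let $\eta=32\epsilon$, and fix words $c^1,\dots,c^n\in\{\pm1\}^M$. The state is $(y,j_t,x_t)$, where:

- $y$ is uniform on $\{1,\dots,n\}$ and never changes;
- the cells $j_t$ are independent and uniform on $\{1,\dots,M\}$;
- given these, the $x_t$ are independent signs with means $\eta c^y_{j_t}$.

There are $2nM\le n^2$ states. Sensor $j$ returns $x_t$ if $j_t=j$, and is otherwise silent. Task $j$ pays 1 for guessing $c_j^y$. Call *advantage* the average payoff minus $\frac12$. Always reading sensor $j$, and guessing the first sign seen, gives advantage
$$\frac\eta{2M}\sum_{t=1}^M\big(1-(1-1/M)^t\big)\ge\frac{\eta}{2e}>5\epsilon.$$

*Choosing the words.* Define an *ideal scene* in which $c^y$ is replaced by a uniform word of $\{\pm1\}^M$. Let $\xi_j$ be the total variation between the real and ideal laws of $\big((j_t,x_t)_{t\le M},c_j^y\big)$.

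Let $U$ be the uniform law on sequences $(j_t,x_t)_{t\le M}$. For a sign $e$, the real law restricted to $c_j^y=e$ has $U$-density
$$\frac1n\sum_y\mathbf 1\{c_j^y=e\}\prod_{t\le M}(1+\eta c^y_{j_t}x_t).$$
For independent uniform words, this is an average of $n$ independent terms whose mean is the ideal density. Its variance, integrated under $U$, is at most $(1+\eta^2)^M/n\le n^{-1/2}$. By Cauchy–Schwarz, $E[\xi_j]\le n^{-1/4}\le\epsilon$. Fix words for which the average of the $\xi_j$ is at most $\epsilon$.

*Policies of rate $K\le M/32$.* Let $f\in[0,1]$ be the fraction of steps at which a sign is seen. By (1), $E[f]\le4K/M\le\frac18$ in the real scene. Hence $E[f]\le\frac18+\epsilon$ in the ideal scene.

In the ideal scene, the bits stay independent given the readings. After signs from $m$ different steps have been seen in cell $j$, the posterior mean of bit $j$ has absolute value at most $\tanh(m\operatorname{artanh}\eta)\le m\eta$. Averaged over $j$, the advantage of any guessing rules is thus at most $\frac\eta2E[f]$.

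Returning to the real scene adds at most $\epsilon$. The average advantage there is at most $\frac\eta2(\frac18+\epsilon)+\epsilon\le4\epsilon$, so some task loses more than $\epsilon$. ∎

### C Proof of Lemma 4.1

For each pair $z=(a,o)$ with $q_z:=P_a^b(o)>0$, define $v_z\in\mathbb R^{\mathcal S}$ by $v_z(s)=P_a^s(o)/q_z$. All sums below range over these pairs. Let $\mathcal V$ be the span of the $v_z$, with the Euclidean norm.

Let $\psi(t)=t^2/2$ for $0\le t\le\sqrt R$, and $\psi(t)=\sqrt R\,t-R/2$ for larger $t$. Over invertible linear maps $B$ of $\mathcal V$, minimize
$$\max_a\Psi_a(B)-\ln|\det B|,\qquad\text{where}\quad\Psi_a(B)=\sum_oq_{a,o}\,\psi(\|Bv_{a,o}\|).$$
Since the $v_z$ span $\mathcal V$, the first term grows at least linearly in $\|B\|$. The objective therefore tends to infinity as $\|B\|\to\infty$ or $\det B\to0$, and a minimizer $B$ exists.

Each function $\Psi_a-\ln|\det|$ is continuously differentiable. At $B$, some convex combination of the gradients of the maximal ones vanishes, since otherwise one direction would decrease them all. Let $\mu$ be its weights.

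Put $y_z=Bv_z$, $\omega_z=\min(1,\sqrt R/\|y_z\|)$, and $\lambda_z=\mu(a)q_z$ for $z=(a,o)$. The gradient condition reads $\sum_z\lambda_z\omega_zy_zv_z^\top=B^{-\top}$, that is,
$$\sum_z\lambda_z\omega_z\,y_zy_z^\top=\mathrm{Id}.\tag{2}$$

Call $z$ regular if $\|y_z\|\le\sqrt R$. We have $\psi(\|y_z\|)\le\omega_z\|y_z\|^2$, so taking traces in (2) gives
$$\max_a\Psi_a(B)=\sum_a\mu(a)\Psi_a(B)\le\dim\mathcal V\le N.$$
Irregular pairs have $\psi(\|y_z\|)\ge R/2$, which proves property 1.

For regular $z$, set $g_z(x)=\omega_x\langle y_z,y_x\rangle$, and $g_z(x)=0$ when $q_x=0$. Then $|g_z|\le R$, because $\omega_x\|y_x\|\le\sqrt R$.

By (2), $\sum_x\lambda_xg_z(x)y_x=y_z$. Apply $B^{-1}$ and take coordinate $s$. Since $\lambda_xv_x(s)$ is the probability that $X=x$ in state $s$, this is property 2.

Finally, $\omega_x\le1$ and (2) give $\sum_x\lambda_xg_z(x)^2\le\|y_z\|^2\le R$, which is property 3. ∎

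### D Proof of Lemma 4.2

We use the squared Hellinger distance
$$h(p,q)=1-\sum_o\sqrt{p(o)q(o)}=\tfrac12\sum_o\big(\sqrt{p(o)}-\sqrt{q(o)}\big)^2,$$
which is convex in each argument. Set
$$\zeta=\theta/48,\qquad R=N/\zeta,\qquad\ell=\ln(6N|\mathcal Z|/\beta),\qquad n=\lceil CR\ell\rceil,$$
where $C\ge8$ is a large absolute constant. The probe has three phases, each taking $O(R\ell)$ readings.

*Phase 1: elimination.* Start with the candidate set $\mathcal C=\mathcal S$. While there are $s',s''\in\mathcal C$ and a sensor $a$ with $h(P_a^{s'},P_a^{s''})>\zeta$, read $a$ afresh $\lceil\ell/\zeta\rceil$ times. Discard whichever of $s',s''$ has the smaller likelihood on these readings, breaking ties arbitrarily.

By Markov's inequality for the square root of the likelihood ratio, one test discards the true state with probability at most $(1-\zeta)^{\ell/\zeta}\le e^{-\ell}$. So $s$ survives except with probability $Ne^{-\ell}$.

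*Phase 2: choosing designs.* Let $b_1$ be uniform on $\mathcal C$. For $i=1,\dots,n$, apply Lemma 4.1 to $(b_i,R)$, obtaining $\mu_i$ and functions $g^i_{a,o}$. Read a sensor drawn from $\mu_i$, and update $b_i$ to $b_{i+1}$ by Bayes' rule. An outcome of predicted probability zero leaves the belief unchanged.

Let $X_i$ be the sensor and its outcome. Let $Q_i$ be the law of $X_i$ in state $s$ given the past, let $\bar Q_i$ be its law predicted by $b_i$, and let $h_i=h(Q_i,\bar Q_i)$. We bound $\sum_ih_i$ by a standard martingale argument (cf. [23]). If $s\in\mathcal C$, then
$$\prod_{i\le n}\frac{\bar Q_i(X_i)}{Q_i(X_i)}=\frac{b_1(s)}{b_{n+1}(s)}\ge\frac1N.$$
Each factor $e^{h_i}\sqrt{\bar Q_i(X_i)/Q_i(X_i)}$ has conditional mean $e^{h_i}(1-h_i)\le1$. Hence $E[\exp\sum_ih_i]\le\sqrt N$, and except with probability $e^{-\ell}$,
$$\sum_{i\le n}h_i\le2\ell.\tag{3}$$

*Phase 3: two replays.* A replay draws, independently for each $i\le n$, a new sensor from $\mu_i$ and reads it, giving $X_i'$. Perform two replays. The second is $Y'$, and everything before it is $Y$.

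*The estimates.* Fix $a$, and write $q_i=P_a^{b_i}$. Define
$$\mathcal I(o)=\{i:\ (a,o)\text{ is regular for }b_i,\text{ and }q_i(o)\le16q_1(o)\}.$$
If $|\mathcal I(o)|\ge n/2$, then $q_1(o)>0$, and a replay yields the estimate
$$\frac1{|\mathcal I(o)|}\sum_{i\in\mathcal I(o)}q_i(o)\,g^i_{a,o}(X_i').\tag{4}$$
Call it $\tilde p(o)$ for the first replay and $\hat p(o)$ for the second. Let
$$W=\{o:\ |\mathcal I(o)|\ge n/2\ \text{ and }\ \tilde p(o)\ge q_1(o)/8\}.$$
Given Phases 1 and 2, each summand of (4) has mean $p(o)$ and absolute value at most $16Rq_1(o)$. The replays are conditionally independent, so property 1 follows.

*Accuracy.* Condition on Phases 1 and 2, and assume $s\in\mathcal C$ and (3). Pointwise, $Q_i\le2\bar Q_i+2(\sqrt{Q_i}-\sqrt{\bar Q_i})^2$. Lemma 4.1 then gives
$$E[g^i_{a,o}(X_i')^2]\le2R+4R^2h_i.$$
After division by $16q_1(o)$, the summands of (4) are independent and bounded by $R$. Their variances sum to at most $2Rn+8R^2\ell\le3Rn$.

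By Bernstein's inequality, their sum deviates from its mean by more than $n/4096$ with probability at most $2e^{-cn/R}$, for an absolute $c>0$. This is at most $2e^{-\ell}$ for large $C$. So, except with probability $4|\mathcal Z|e^{-\ell}$,
$$|\tilde p(o)-p(o)|,\ |\hat p(o)-p(o)|\le q_1(o)/128\quad\text{whenever }|\mathcal I(o)|\ge n/2.\tag{5}$$
For $o\in W$, (5) implies $p(o)\ge q_1(o)/16$. Both errors are therefore at most $p(o)/8$.

*Coverage.* Each $b_i$ is supported on $\mathcal C$, so $h(p,q_i)\le\zeta$ by convexity. Call $o$ *typical for $i$* if $(a,o)$ is regular for $b_i$ and $p(o)/4\le q_i(o)\le4p(o)$.

Outcomes violating these inequalities satisfy $p\le4(\sqrt p-\sqrt{q_i})^2$, so they have $p$-mass at most $8\zeta$. The remaining irregular outcomes have $p$-mass at most $4\cdot2N/R=8\zeta$. By Markov's inequality, the outcomes that are atypical for index 1, or for more than half of the indices, have $p$-mass at most $16\zeta+32\zeta=\theta$.

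Every other outcome has $|\mathcal I(o)|\ge n/2$ and $p(o)\ge q_1(o)/4$, and so belongs to $W$ by (5). The total failure probability is at most $(N+1+4|\mathcal Z|)e^{-\ell}\le\beta$. ∎

### E Proof of Theorem 4.3

We combine scales by a random level with inverse-probability weights, as in [24].

*The routine.* Let $L=\lceil\log_2(1/\delta)\rceil$, $\theta_j=2^{-j}/9$, and $\beta=c\delta^4/N$ for a small absolute $c>0$. Draw a level $\tau$ with $\Pr(\tau=j)=2^{-j}$ for $1\le j\le L$, and $\Pr(\tau=0)=2^{-L}$. Run independent $\theta_j$-probes for $j=0,\dots,\tau$.

Probe $j$ is run with probability at most $2^{1-j}$, and takes $O(2^jN\ln(N|\mathcal Z|/\delta))$ readings. Summing over $j$ gives the stated cost.

*The simulator.* Fix $a$. Let $W_j,\tilde p_j,\hat p_j$ come from probe $j$, with the vectors extended by zero. Put $\Lambda_0=\emptyset$, and $\Lambda_j=W_j\setminus\bigcup_{i<j}W_i$ for $j\ge1$. Let $\nu$ be $\tilde p_0$ normalized to total mass 1, or any fixed distribution if $W_0$ is empty. Define
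$$m=\hat p_0+2^\tau\,\hat p_\tau\mathbf 1_{\Lambda_\tau},\qquad\kappa=m+\Big(1-\sum_om(o)\Big)\nu.$$
The entries of $\kappa$ sum to 1. If they are all nonnegative, output a sample from $\kappa$. Otherwise, output a fixed outcome.

For the analysis, fix $s$, let $p=P_a^s$, and imagine that all $L+1$ probes are run, independently of $\tau$.

*Nonnegativity.* Suppose that property 2 of Lemma 4.2 holds for all probes. This has probability at least $1-(L+1)\beta$. Then $m\ge0$, and $p(\Lambda_j)\le1-p(W_{j-1})\le\theta_{j-1}$ for $j\ge1$. Hence
$$\sum_om(o)\le\tfrac98\big(1+\tfrac29\big)=\tfrac{11}8.$$
On $W_0$, we have $\nu\le\frac98p\big/(\frac78\cdot\frac89)\le2p$, so $\kappa\ge\frac78p-\frac38\cdot2p\ge0$. Outside $W_0$, we have $\kappa=m\ge0$.

*Bias.* Let $W^*=\bigcup_{j\le L}W_j$. Given the first parts $Y_0,\dots,Y_L$ of the transcripts, the sets and $\nu$ are fixed. Property 1 of Lemma 4.2 gives
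$$E[\kappa\mid Y_0,\dots,Y_L]=p\,\mathbf 1_{W^*}+(1-p(W^*))\,\nu.$$
Therefore $\frac12\|E[\kappa]-p\|_1\le E[1-p(W^*)]\le\theta_L+\beta\le\delta/9+\beta$.

Property 1 also shows that $\|\kappa\|_1=O(N4^L)=O(N/\delta^2)$ always. The law of the output thus differs from $E[\kappa]$, in 1-norm, by at most $(L+1)\beta\cdot O(N/\delta^2)=O(c\delta)$. For $c$ small enough, the total error is at most $\delta$. ∎

### F Proof of Theorem 4.5

An object appears at each step in an independent uniform cell $x_t\in\{1,\dots,M\}$. Sensor $i$ tells whether $x_t=i$. Consider a policy of rate $K\le M/50$.

Call step $t$ *dark for $i$* if $n_t\le M/2$, the object is not found, and sensor $i$ is not read. By (1), the probability that a step is not dark, averaged over $t$ and $i$, is at most $5K/M$.

On a dark step, given the past and the current readings, $x_t$ is uniform on at least two cells, including $i$. Any guess of whether $x_t=i$ is then wrong with conditional probability at least $1/M$.

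*Part 1.* Task $i$ pays 1 when its last $D$ guesses of whether $x_t=i$ were all right (all guesses so far, if $t<D$). Reading sensor $i$ earns 1 at every step.

Under the given policy, the probability that a window has at least $D/2$ dark steps and no error is at most $(1-1/M)^{D/2}\le e^{-2}$. By Markov's inequality, complete windows with fewer dark steps contribute at most $10K/M$ to the payoff averaged over $i$. Incomplete windows contribute at most $D/H$. So some task earns at most $e^{-2}+\frac15+\frac18<\frac12$.

*Part 2.* Add to the state a flag, initially "working", which no sensor detects. A decision names a cell $i$ and guesses whether $x_t=i$. A wrong guess sets the flag to "broken" forever. Task $i$ pays 1 whenever the flag is "working" and the decision names cell $i$. Reading sensor $i$ again earns 1 at every step.

The readings of the given policy do not depend on the decisions. In task $i$, each rewarded dark step breaks the system with conditional probability at least $1/M$, so there are at most $M$ such steps in expectation. Some task therefore earns at most $M/H+5K/M\le\frac14+\frac1{10}<\frac12$. ∎

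### G Proof of Proposition 4.6

Let $s=\pm1$ be uniform. For $1\le i\le L$, put $t_i=4^{-i}$ and $p_i=8^{i-L}$. Sensor $i$ is silent with probability $1-p_i$, and otherwise returns a sign with mean $st_i$. Let $k_i$ be the routine's expected number of readings of sensor $i$, which we may assume finite. Let $m$ be the final posterior mean of $s$.

In problem $j$, the user may abstain, earning 0, or bet on a sign $e$, earning $es-t_j/2$. One reading of sensor $j$ is worth $p_jt_j/2$. The routine simulates this reading, and the payoffs have range 2, so
$$E[(|m|-t_j/2)_+]\ge p_jt_j/2-2\delta\ge p_jt_j/4.$$

Let $\psi_j(x)=x^2/(2t_j)$ for $|x|\le t_j$, and $\psi_j(x)=|x|-t_j/2$ otherwise. This function dominates $(|x|-t_j/2)_+$, vanishes at 0, is 1-Lipschitz, and has a $1/t_j$-Lipschitz derivative.

A sign from sensor $i$ moves a posterior mean $x$ by a centered increment of variance $t_i^2(1-x^2)^2/(1-t_i^2x^2)\le t_i^2$. One reading of sensor $i$ therefore raises the expectation of $\psi_j$ by at most
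$$p_i\min(t_i,\,t_i^2/t_j)=p_jt_j\,2^{-|i-j|}.$$
It follows that $\sum_ik_i2^{-|i-j|}\ge\frac14$ for every $j$. Summing over $j$ gives $3\sum_ik_i\ge L/4$. ∎

## References

[1] M. Araya-López, O. Buffet, V. Thomas, and F. Charpillet. A POMDP extension with belief-dependent rewards. In *NIPS*, 2010.

[2] T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, 1991.

[3] T. Tao. Szemerédi's regularity lemma revisited. *Contributions to Discrete Mathematics*, 1, 2006.

[4] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[5] D. Rosenberg, E. Solan, and N. Vieille. Blackwell optimality in Markov decision processes with partial observation. *Annals of Statistics*, 30, 2002.

[6] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15, 2005.

[7] K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos, and G. Roberts. Simulating events of unknown probabilities via reverse time martingales. *Random Structures & Algorithms*, 38, 2011.

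[8] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

[9] R. Maronna. Robust M-estimators of multivariate location and scatter. *Annals of Statistics*, 4, 1976.

[10] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 1953.

[11] L. Le Cam. Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics*, 35, 1964.

[12] C. Kreucher, A. Hero, and K. Kastella. A comparison of task driven and information driven sensor management for target tracking. In *IEEE CDC*, 2005.

[13] E. Aoki, A. Bagchi, P. Mandal, and Y. Boers. On the "near-universal proxy" argument for theoretical justification of information-driven sensor management. In *IEEE Statistical Signal Processing Workshop*, 2011.

[14] Y. Satsangi, S. Whiteson, F. Oliehoek, and M. Spaan. Exploiting submodular value functions for scaling up active perception. *Autonomous Robots*, 42, 2018.

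[15] Y. Satsangi, S. Lim, S. Whiteson, F. Oliehoek, and M. White. Maximizing information gain in partially observable environments via prediction rewards. In *AAMAS*, 2020.

[16] J. Williams, J. Fisher, and A. Willsky. Performance guarantees for information theoretic sensor resource management. In *ICASSP*, 2007.

[17] M. Ghasemi and U. Topcu. Online active perception for partially observable Markov decision processes with limited budget. arXiv:1910.02130, 2019.

[18] Y. Chen, S. H. Hassani, A. Karbasi, and A. Krause. Sequential information maximization: When is greedy near-optimal? In *COLT*, 2015.

[19] Y. Chen, S. H. Hassani, and A. Krause. Near-optimal Bayesian active learning with correlated and noisy tests. arXiv:1605.07334, 2016.

[20] K. Gan, S. Jia, and A. Li. Greedy approximation algorithms for active sequential hypothesis testing. In *NeurIPS*, 2021.

[21] A. Liang, X. Mu, and V. Syrgkanis. Optimal and myopic information acquisition. arXiv:1703.06367, 2017.

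[22] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. In *ITCS*, 2022.

[23] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34, 2006.

[24] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.
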